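\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\tgrad}{\widetilde{\mathrm{grad}}}

\title{Bounding the Implicit Gradient Error through a Frozen Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the approximation error theorem for implicit path alignment, a bi-level method of Shui et al.\ for learning fair representations. The theorem bounds the error of the estimated gradient by $\calO(\kappa\epsilon+\epsilon+\delta)$, where $\kappa$ is the fairness coefficient and $\epsilon,\delta$ are the tolerances of two solvers. We give a short proof that uses no auxiliary lemma. When the inverse-Hessian vector product is held fixed as a Lagrange multiplier, the true and the estimated gradient become two values of one explicit Lipschitz map. This removes the main step of earlier proofs, the comparison of two inverse Hessians or two linear systems. The proof keeps the original assumptions and gives explicit constants. One further Taylor estimate improves the bound to $\calO(\kappa\epsilon+\epsilon^2+\delta)$, an order attained by a scalar regression problem.
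\end{abstract}

\section{Introduction}
Many learning problems are bi-level: an outer-loop tunes a parameter, and an inner-loop fits a model for that parameter. \citet{shui} use this structure for fairness. Their outer-loop learns a representation, their inner-loop fits one predictor per sub-group, and a penalty of weight $\kappa$ pulls the two predictors together.

The outer gradient is obtained by implicit differentiation. In practice it is inexact, because the inner problem is solved up to an error $\epsilon$ and a linear system up to an error $\delta$. The main theorem of \citet[Theorem 4.1]{shui} states that the resulting bias is $\calO(\kappa\epsilon+\epsilon+\delta)$.

Bounds of this type go back at least to \citet{pedregosa} and \citet{ghadimi}, and their proofs share one pattern. The gradient formula contains the product of a mixed derivative, an inverse Hessian and a gradient. These factors are moved one at a time from the exact inner solution to the approximate one, which calls for a perturbation estimate on the inverse Hessian or on the solution of the linear system.

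In this paper we use a different principle. We form the Lagrangian of the inner stationarity condition and \emph{freeze} its multiplier at the solution of the algorithm's own linear system. We then differentiate along the tangent to the path of exact solutions. At the exact solution the result is the true gradient, whatever the multiplier. At the approximate solution it is the estimated gradient, whatever the slope of the path. The same multiplier and the same tangent therefore serve at both points, and neither has to be perturbed. The contributions are the following.

\textbf{A short proof of the error bound} We prove the theorem from one identity and one Lipschitz estimate, under the original assumptions and for all $\kappa,\epsilon,\delta$. Appendix~\ref{app:main} contains the entire argument.

\textbf{The exact order of the error} The same identity shows that the term $\epsilon$ can be replaced by $\epsilon^2$, through a cancellation known from \citet{ablin}. An example shows that the resulting order is optimal.

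\section{Implicit gradient}\label{sec:setting}
Let $\lambda\in\R^m$ be the parameter of the representation, and let $h=(h_0,h_1)\in\R^d\times\R^d$ collect the parameters of the two predictors. We write $w=(h,\lambda)$, and $\nabla$ without a subscript is the gradient in $w$. Vectors carry the Euclidean norm and matrices the operator norm. Given the sub-group losses $\calL_0,\calL_1$ and $\kappa\ge0$, the inner and outer losses are
\[
\calL(w)=\calL_0(h_0,\lambda)+\calL_1(h_1,\lambda),\qquad
F(w)=\calL(w)+\frac{\kappa}{2}\|h_0-h_1\|^2 .
\]
The bi-level objective is
\begin{align}
&\min_\lambda\ F(h^\star(\lambda),\lambda)\tag*{(Outer-Loop)}\\
&\text{s.t.}\quad h^\star(\lambda)\in\operatorname*{argmin}_h\ \calL(h,\lambda).\tag*{(Inner-Loop)}
\end{align}
We put $H=\nabla_h^2\calL$ and $A=\nabla_\lambda\nabla_h\calL\in\R^{2d\times m}$. The matrix $H$ is symmetric and block diagonal, with the two sub-group Hessians as blocks.

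\paragraph{Ground truth gradient} Fix $\lambda$ and let $w^\star=(h^\star,\lambda)$. As in \citet{shui}, the inner solution is stationary and is differentiated implicitly. Precisely, when $\calL$ is $C^2$ and $H(w^\star)$ is invertible, the implicit function theorem says that the solutions of $\nabla_h\calL=0$ near $w^\star$ form a $C^1$ path $\lambda\mapsto(h^\star(\lambda),\lambda)$, with Jacobian
\[
T=\begin{pmatrix}J\\ I\end{pmatrix},\qquad J=-H(w^\star)^{-1}A(w^\star).
\]
The ground truth gradient is the derivative of $F$ along this path:
\[
\grad(\lambda)=T^\top\nabla F(w^\star).
\]

\paragraph{Estimated gradient} The algorithm finds $h^\epsilon$ with $\|h_i^\epsilon-h_i^\star\|\le\epsilon$ for $i=0,1$. Let $w^\epsilon=(h^\epsilon,\lambda)$, and let $\p=(\p_0,\p_1)$ solve
\begin{equation}\label{eq:p}
H(w^\epsilon)\,\p=\nabla_hF(w^\epsilon).
\end{equation}
The algorithm then finds $\p^\delta$ with $\|\p_i^\delta-\p_i\|\le\delta$ for $i=0,1$, and returns
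\[
\tgrad^\delta(\lambda)=\nabla_\lambda F(w^\epsilon)-A(w^\epsilon)^\top\p^\delta .
\]
We write $\tgrad(\lambda)$ for the same expression with $\p$ in place of $\p^\delta$. Read block by block, these are the definitions of \citet[Section 4]{shui}.

\section{Proposed Analysis}
The following is the theorem of \citet{shui}, with its constants made explicit.

\begin{theorem}[Approximation error]\label{thm:main}
Assume the following.
\begin{enumerate}
\item[(1)] \emph{Smoothness.} $\calL$ is $C^2$, and $\nabla\calL$ and $\nabla^2\calL$ are Lipschitz on the parameter set $\Omega$, with constants $L_1$ and $L_2$.
\item[(2)] \emph{Non-singularity.} $H$ is invertible on $\Omega$.
\item[(3)] \emph{Boundedness.} The parameter set, which contains $w^\star$ and $w^\epsilon$, is $\Omega=\{w:\|h_0\|,\|h_1\|\le\phi,\ \|\lambda\|\le\eta\}$ for some $\phi,\eta>0$.
\end{enumerate}
Then $M=\sup_\Omega\|H^{-1}\|$ is finite, and for all $\kappa,\epsilon,\delta\ge0$,
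\begin{equation}\label{eq:main}
\|\grad(\lambda)-\tgrad^\delta(\lambda)\|
\le\sqrt2\,(1+ML_1)(1+3\phi ML_2)(L_1+2\kappa)\,\epsilon+\sqrt2\,L_1\delta .
\end{equation}
In particular the error is $\calO(\kappa\epsilon+\epsilon+\delta)$, with a constant independent of $\lambda,\kappa,\epsilon,\delta$.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. Appendix~\ref{app:weak} shows that the proof also covers weaker readings of assumption (2).

\paragraph{Relation to the Lagrangian} The proof rests on the identity
\[
\grad(\lambda)-\tgrad(\lambda)=T^\top\big(\nabla\Phi(w^\star)-\nabla\Phi(w^\epsilon)\big),
\qquad \Phi=F-\p^\top\nabla_h\calL .
\]
Since $\p$ is constant, $\nabla\Phi$ is a fixed linear combination of $\nabla F$ and the columns of $\nabla^2\calL$. It contains no inverse and no product of varying factors, so its Lipschitz constant can be read off from assumption (1).

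\subsection{The cost of the fairness penalty: a sharper trade-off}
The outer loss differs from the inner loss only by the penalty. Theorem~\ref{thm:main} does not exploit this, and doing so gives more.

\begin{proposition}\label{prop:sharp}
Under the assumptions of Theorem~\ref{thm:main},
\[
\|\grad(\lambda)-\tgrad^\delta(\lambda)\|=\calO(\kappa\epsilon+\epsilon^2+\delta),
\]
with a constant that depends only on $L_1,L_2,M,\phi$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Proposition~\ref{prop:sharp} shows that the part of the bias that is linear in $\epsilon$ comes entirely from the fairness penalty. It improves on Theorem~\ref{thm:main} when $\kappa$ and $\epsilon$ are both small. The values of $\kappa$ reported by \citet{shui} lie between $10^{-4}$ and $10^{-1}$.

\section{Related Work}
\paragraph{Inexact Implicit Differentiation} The original proof \citep[Appendix C]{shui} estimates five terms per sub-group, one of them through
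\begin{equation}\label{eq:res}
H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}.
\end{equation}
It is close to the proof of \citet[Theorem 1]{pedregosa}, who treats sufficiently small tolerances through the perturbation theory of linear systems. The shortest explicit proof of a comparable bound that we know is that of \citet[Lemma 2.2(a)]{ghadimi}. It is stated for a strongly convex inner problem and an exact linear solve. It splits the error in three stages into four terms and applies \eqref{eq:res} to the last. \citet[Theorem 10]{ehrhardt} allow an inexact solve and use four lemmas, again including \eqref{eq:res}. Recent analyses still use \eqref{eq:res} \citep[Lemma 2.5]{bi} or subtract the two linear systems \citep[Lemma 3.9]{macedo}.

Two other short statements leave this step outside their scope. \citet[Lemma 3.4]{dagreou} bound the error in terms of the distance to the exact multiplier $\p^\star=H(w^\star)^{-1}\nabla_hF(w^\star)$, so $\|\p-\p^\star\|$ remains to be estimated. \citet[Proposition 1]{ye} start from the smoothness of the whole gradient formula, whose verification involves the product and the inverse. The proof given here never forms $\p^\star$, compares no inverses or linear systems, and splits no product.

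\paragraph{Adjoint Methods} The Lagrangian is classical. It agrees with the objective along the solution path for every multiplier, and this is the standard derivation of the adjoint method \citep{cea,giles}. Approximate adjoints have long been used to correct and bound the errors of computed functionals \citep{pierce}, and \citet[Chapter 15]{griewank} bound derivative errors by state and adjoint residuals. We claim none of these ideas. Our step is to apply the exact tangent $T$ at the approximate point as well, which turns the derivation of the gradient into its error bound. We are not aware of an earlier proof arranged in this way.

\paragraph{Super-efficiency} \citet[Proposition 3]{ablin} proved that the implicit estimator has quadratic error when the inner and outer losses coincide. This is the case $\kappa=\delta=0$ of Proposition~\ref{prop:sharp}, and the cancellation in Appendix~\ref{app:sharp} is theirs. The proposition could also be obtained by combining their result with a linear bound for the penalty.

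\section{Regression Example}
We show that Proposition~\ref{prop:sharp} cannot be improved. Take the representation $z=(1+\lambda)x$, linear predictors $h_iz$, and half the square loss. Let the two sub-groups consist of the single points $(x,y)=(1,1)$ and $(1,0)$, so that
\[
\calL_0=\tfrac12\big((1+\lambda)h_0-1\big)^2,\qquad \calL_1=\tfrac12(1+\lambda)^2h_1^2 .
\]
The assumptions hold with $\phi=2$ and $\eta=\frac12$, since the losses are polynomials and $H=(1+\lambda)^2I$. The inner solution is $h^\star=(1/(1+\lambda),0)$. The outer loss along the path is $\frac\kappa2(1+\lambda)^{-2}$, so $\grad(0)=-\kappa$.

At $\lambda=0$, take $h^\epsilon=(1+\epsilon,0)$ with $0\le\epsilon\le1$, and $\p^\delta=\p+(\delta,0)$. Then
\[
\nabla_\lambda F(w^\epsilon)=\epsilon(1+\epsilon),\qquad
A(w^\epsilon)=(1+2\epsilon,\,0)^\top,\qquad
\p_0=\epsilon+\kappa(1+\epsilon),
\]
and hence
\[
\grad(0)-\tgrad^\delta(0)=(3+2\epsilon)\kappa\epsilon+\epsilon^2+(1+2\epsilon)\delta\ \ge\ \kappa\epsilon+\epsilon^2+\delta .
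\]

\section{Conclusion}
We proved the approximation error theorem of implicit path alignment by writing the true and the estimated gradient as two values of one Lipschitz map. Freezing the multiplier made a perturbation analysis of the linear system unnecessary. The same identity gave the optimal order $\kappa\epsilon+\epsilon^2+\delta$.

\section*{Limitations}
The earlier proofs are also elementary, so the gain lies in the steps removed and in the explanation of the bound. Like the original theorem, our result concerns one gradient evaluation and takes the two tolerances as given. It does not address the convergence of the outer-loop, non-smooth activations or singular Hessians.

\appendix
\section{Approximation Error}\label{app:main}
\noindent\textbf{Theorem~\ref{thm:main} (restated).} \emph{Under assumptions (1)--(3), the bound \eqref{eq:main} holds. In particular, $\|\grad(\lambda)-\tgrad^\delta(\lambda)\|=\calO(\kappa\epsilon+\epsilon+\delta)$.}

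\begin{proof}
Hold the vector $\p$ fixed and let $\Phi(w)=F(w)-\p^\top\nabla_h\calL(w)$. On the solution path $\nabla_h\calL=0$, so $\Phi=F$ there, and the chain rule gives $\grad(\lambda)=T^\top\nabla\Phi(w^\star)$. By \eqref{eq:p} we have $\nabla\Phi(w^\epsilon)=(0,\tgrad(\lambda))$, and $T^\top=(J^\top\ \ I)$ maps this vector to $\tgrad(\lambda)$. Hence
\begin{equation}\label{eq:id}
\grad(\lambda)-\tgrad^\delta(\lambda)
=T^\top\big(\nabla\Phi(w^\star)-\nabla\Phi(w^\epsilon)\big)+A(w^\epsilon)^\top(\p^\delta-\p).
\end{equation}
By smoothness, $\|A\|\le L_1$ and $\nabla\Phi=\nabla F-\nabla^2\calL\binom{\p}{0}$ is $(L_1+2\kappa+L_2\|\p\|)$-Lipschitz. The norm of \eqref{eq:id} is therefore at most
\[
\|T\|\,(L_1+2\kappa+L_2\|\p\|)\,\sqrt2\,\epsilon+L_1\sqrt2\,\delta .
\]
Finally, $M<\infty$ because $H^{-1}$ is continuous on the compact set $\Omega$. Thus $\|T\|\le1+ML_1$ and, since $\nabla_h\calL(w^\star)=0$,
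\begin{equation}\label{eq:pbound}
\|\p\|\le M\big(L_1\|h^\epsilon-h^\star\|+\sqrt2\,\kappa\|h_0^\epsilon-h_1^\epsilon\|\big)\le3\phi M(L_1+\kappa).
\end{equation}
Substituting these two bounds gives \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $r=\|w^\epsilon-w^\star\|\le\sqrt2\,\epsilon$ and $K=1+ML_1$. The points $w^\epsilon$ and $w^\star$ differ only in $h$, so the definition of $J$ gives
\[
T^\top\nabla^2\calL(w^\star)(w^\epsilon-w^\star)=\big(H(w^\star)J+A(w^\star)\big)^\top(h^\epsilon-h^\star)=0 .
\]
Taylor's formula on the convex set $\Omega$ then yields
\[
\big\|T^\top\big(\nabla\calL(w^\epsilon)-\nabla\calL(w^\star)\big)\big\|\le\tfrac12KL_2r^2 .
\]
The remaining part $\nabla\Phi-\nabla\calL$ is $(2\kappa+L_2\|\p\|)$-Lipschitz, and the first inequality of \eqref{eq:pbound} gives $\|\p\|\le M(L_1r+3\phi\kappa)$. Inserting these in \eqref{eq:id}, we obtain
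\[
\|\grad(\lambda)-\tgrad^\delta(\lambda)\|
\le\sqrt2\,K(2+3\phi ML_2)\,\kappa\epsilon+KL_2(1+2ML_1)\,\epsilon^2+\sqrt2\,L_1\delta .\qedhere
\]
\end{proof}

\section{Weaker forms of the non-singularity assumption}\label{app:weak}
Both proofs use $H^{-1}$ only at $w^\star$ and $w^\epsilon$. It therefore suffices that $H$ be invertible at these two points, with $M$ any bound on the norms of the two inverses. This is the constant $A_{-1}$ in the proof of \citet{shui}.

Suppose instead that $H$ is only known to be invertible at $w^\star$, as in \citet{pedregosa}, and let $M_\star=\|H(w^\star)^{-1}\|$. If $2\sqrt2\,L_2M_\star\epsilon\le1$, then for every $v$,
\[
\|H(w^\epsilon)v\|\ge\big(M_\star^{-1}-\sqrt2\,L_2\epsilon\big)\|v\|\ge\frac{\|v\|}{2M_\star}.
\]
For such $\epsilon$ the estimator is well defined, and both results hold with $M=2M_\star$.

\end{document}
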